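# Rates and finite length without an objective function: cyclic projections, multiplier methods and the strong CHIP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong conical hull intersection property (CHIP) governs the existence of Lagrange multipliers for a convex constraint system. We study two basic iterations for such systems, assuming no error bound and using no objective function. Let $T$ be the composition of the projections onto $m$ closed convex sets in a Hilbert space, and suppose that $T$ has a fixed point at distance $D$ from $x_0$. We prove that the iterates $x_n=T^nx_0$ satisfy

$$\|x_n-x_{n-1}\|\le 40\,mD/n\qquad\text{and}\qquad \|x_n-x_{n-1}\|=o(1/n).$$

The first bound is optimal up to the numerical constant. If the space is finite dimensional, then $\sum\|x_n-x_{n-1}\|<\infty$. We then consider the method of multipliers for strongly monotone Lipschitz variational inequalities over $\{x\in C:-g(x)\in S\}$, where $g$ is a continuous $S$-convex map from a Hilbert space to a finite dimensional space. We show that the sharpened strong CHIP is necessary and sufficient for all its multiplier sequences to have finite length. Both results follow from a three-point inequality for averaged maps that is preserved by compositions and convex combinations.

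**Key words.** Strong conical hull intersection property – cyclic projections – method of multipliers – finite length – angle-bounded operators

*Mathematics Subject Classification:* 41A65, 47H09, 47J25, 90C25

## 1. Introduction

We consider the convex feasibility problem

$$(CF)\qquad \text{find } x\in C_1\cap\dots\cap C_m$$

and the cone-constrained variational inequality

$$(VI_F)\qquad \text{find } \bar x\in K:=\{x\in C:-g(x)\in S\}\ \text{ with }\ \langle F\bar x,y-\bar x\rangle\ge0\quad\forall y\in K.$$

Here $C,C_1,\dots,C_m$ are non-empty closed convex subsets of a Hilbert space $X$, $S$ is a closed convex cone in a Hilbert space $Y$, $g:X\to Y$ is continuous and $S$-convex, and $F:X\to X$ is strongly monotone and Lipschitz. For $Fx=x-v$, $(VI_F)$ is the problem of best approximation to $v$ from $K$.

Jeyakumar [17] proved that a sharpened form of the strong CHIP of Deutsch, Li and Ward [14] is the weakest condition that supplies Lagrange multipliers for every continuous convex objective on $K$. For an algorithm, such a condition says only that a fixed point exists. Rates are usually derived from stronger hypotheses, such as bounded linear regularity [4]. We ask how much follows from the existence of a fixed point alone.

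For a general averaged map with a fixed point, the steps $\|x_n-x_{n-1}\|$ are square summable and $o(n^{-1/2})$. We identify a class of averaged maps for which they are $o(1/n)$ in every Hilbert space and *summable* in finite dimensions. The class contains all proximal maps and is closed under compositions and convex combinations. It therefore contains the method of cyclic projections for $(CF)$, whether or not the sets intersect. It also contains the method of multipliers for $(VI_F)$. When $Y$ is finite dimensional, this makes the sharpened strong CHIP equivalent to finite length of all multiplier sequences.

Such conclusions are known when the iteration is a proximal or gradient method for one convex function. The $1/n$ estimate for the proximal point method goes back to Brezis and Lions [11]. Finite length follows from the theory of self-contracted curves [18]; see [8], which covers alternating projections onto two sets. These arguments use the objective function. For $m\ge3$, however, the limit cycles of cyclic projections have no general variational characterization [2], and $(VI_F)$ need not be a minimization problem.

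For $m$ *subspaces*, the numerical range of the product of the projections lies in a Stolz domain [13], and Badea and Seifert [1] deduced the step rate $o(1/n)$. Reich and Zalas [19] obtained the rate $o(n^{-1/2})$ for the distances to the subspaces. For general intersecting convex sets their estimates are $o(n^{-1/2})$ and $o(n^{-1/4})$, respectively [19, Theorem 3.2], and we know of no better ones. We show that both subspace rates hold for all intersecting closed convex sets.

Our three-point inequality is a variant of the angle-boundedness studied in [10, 3], and it takes the place of the numerical range. The main step, Lemma 3.1, builds a substitute for the decrease of an objective by dyadic subdivision, a device familiar from the sewing lemma [15]. Finite length is then reduced to a discrete form of a theorem of Daniilidis, Deville and Durand-Cartagena [12].

Section 2 fixes the notation. Section 3 proves the general rate and length theorems. Section 4 treats cyclic projections, and Section 5 characterizes the sharpened strong CHIP.

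## 2. Preliminaries

All spaces are real Hilbert spaces. For a non-empty closed convex set $W$, we write $P_W$, $\delta_W$ and $N_W(x)$ for its metric projection, indicator function and normal cone at $x$. The dual cone of $S$ is $S^+$. The map $g$ is *$S$-convex* if

$$tg(x)+(1-t)g(y)-g(tx+(1-t)y)\in S\qquad(x,y\in X,\ 0\le t\le1).$$

Then $\lambda g:=\langle\lambda,g(\cdot)\rangle$ is convex for $\lambda\in S^+$. Following [17], the pair $\{C,g^{-1}(-S)\}$ has the *sharpened strong CHIP* if, for every $x\in K$,

$$N_K(x)=N_C(x)+\bigcup\{\partial(\lambda g)(x):\lambda\in S^+,\ \lambda g(x)=0\}.\tag{2.1}$$

The inclusion $\supset$ always holds. A sequence $(x_n)$ has *finite length* if $\sum\|x_n-x_{n-1}\|<\infty$. For standard facts on convex functions and monotone operators we refer to [5].

We shall work with triples $\mathbf x=(x_1,x_2,x_3)$ of points, on which maps act componentwise. The symbol $\sum_\circ$ denotes summation over $(i,j)=(1,2),(2,3),(3,1)$. Put

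$$(\mathbf u|\mathbf x):=\sum\nolimits_\circ\langle u_i-u_j,x_i-x_j\rangle,\qquad |\mathbf x|^2:=(\mathbf x|\mathbf x),\qquad [\mathbf u,\mathbf x]:=\sum\nolimits_\circ\langle u_i+u_j,x_i-x_j\rangle .$$

The last quantity is a discrete circulation around the triangle $\mathbf x$. Expanding it gives

$$[\mathbf u,\mathbf x]=\langle u_2-u_3,x_1-x_3\rangle-\langle u_1-u_3,x_2-x_3\rangle .$$

Hence the bracket is bilinear, and

$$[\mathbf u,\mathbf x]=-[\mathbf x,\mathbf u],\qquad |[\mathbf u,\mathbf x]|\le|\mathbf u|\,|\mathbf x|.\tag{2.2}$$

For $T:X\to X$ we write $A:=I-T$ and

$$E(x,y):=\|x-y\|^2-\|Tx-Ty\|^2=2\langle Ax-Ay,x-y\rangle-\|Ax-Ay\|^2.\tag{2.3}$$

We also put $E(\mathbf x):=\sum_\circ E(x_i,x_j)$. The fixed point set of $T$ is $\operatorname{Fix}T$.

## 3. Sectorial Maps and Finite Length

We first introduce the class of maps and establish its closure properties. We then prove a dimension-free rate, and finally the finite length theorem. Throughout, $\kappa\ge1$.

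**Definition 3.1.** *A set-valued operator $B$ is $\kappa$-sectorial if $|[\mathbf u,\mathbf x]|\le\kappa(\mathbf u|\mathbf x)$ whenever $u_i\in Bx_i$ for $i=1,2,3$.*

Taking $(x_3,u_3)=(x_2,u_2)$ shows that such an operator is monotone. Sums and positive multiples of $\kappa$-sectorial operators are $\kappa$-sectorial.

**Definition 3.2.** *A map $T:X\to X$ belongs to the class $\mathcal S(\kappa)$ if, for all points $x,y$ and all triples $\mathbf x$,*

$$\|Ax-Ay\|^2\le\kappa E(x,y),\tag{3.1}$$

$$|[A\mathbf x,\mathbf x]|\le\kappa E(\mathbf x).\tag{3.2}$$

Condition (3.1) says that $T$ is averaged. In particular, $T$ is nonexpansive.

**Proposition 3.1.** *The following statements hold.*

1. *The subdifferential of a proper convex function is $1$-sectorial. An $\alpha$-strongly monotone, $L$-Lipschitz map is $(L/\alpha)$-sectorial.*
2. *If $B$ is $\kappa$-sectorial and $x-Tx\in B(Tx)$ for all $x$, then $T\in\mathcal S(\kappa)$. In particular, projections and proximal maps belong to $\mathcal S(1)$.*
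3. *If $f$ is convex with $L$-Lipschitz gradient and $0<t<2/L$, then $I-t\nabla f\in\mathcal S(2/(2-tL))$.*

*Proof.* (1) Let $u_i\in\partial f(x_i)$ and $s_{ij}:=f(x_j)-f(x_i)-\langle u_i,x_j-x_i\rangle\ge0$. Then

$$(\mathbf u|\mathbf x)=\sum\nolimits_\circ(s_{ij}+s_{ji}),\qquad [\mathbf u,\mathbf x]=\sum\nolimits_\circ(s_{ij}-s_{ji}),$$

which gives the first claim. For the second, (2.2) yields $|[F\mathbf x,\mathbf x]|\le L|\mathbf x|^2\le(L/\alpha)(F\mathbf x|\mathbf x)$.

(2) We have $E(x,y)=2\langle Ax-Ay,Tx-Ty\rangle+\|Ax-Ay\|^2$, and the inner product is non-negative. This gives (3.1). Since $[A\mathbf x,A\mathbf x]=0$,

$$|[A\mathbf x,\mathbf x]|=|[A\mathbf x,T\mathbf x]|\le\kappa(A\mathbf x|T\mathbf x)\le\kappa E(\mathbf x).$$

(3) Put $e:=\langle Ax-Ay,x-y\rangle$. By the Baillon–Haddad theorem [3], $\|Ax-Ay\|^2\le tLe$. Hence $E(x,y)\ge(2-tL)e$ by (2.3). This gives (3.1) and, together with (1), also (3.2). □

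**Proposition 3.2.** *Let $T_1,\dots,T_m\in\mathcal S(\kappa)$. Then their convex combinations belong to $\mathcal S(\kappa)$, and $T_m\cdots T_1\in\mathcal S(m\kappa)$.*

*Proof.* The left sides of (3.1) and (3.2) are convex in $T$, and the right sides are concave in $T$. This proves the first claim.

Let $T=T_m\cdots T_1$. Put $\mathbf x^0:=\mathbf x$, $\mathbf x^j:=T_j\mathbf x^{j-1}$ and $\mathbf a^j:=\mathbf x^{j-1}-\mathbf x^j$. The displacement $A\mathbf x$ is $\sum_j\mathbf a^j$. The quantity $E$ for $T$ is the sum of the corresponding quantities $E_j$ for the $T_j$, evaluated at the intermediate points. So the Cauchy–Schwarz inequality gives (3.1) with constant $m\kappa$. Moreover,

$$[A\mathbf x,\mathbf x]=\sum_j[\mathbf a^j,\mathbf x^{j-1}]+\sum_{l<j}[\mathbf a^j,\mathbf a^l].$$

The first sum has absolute value at most $\kappa E(\mathbf x)$. By (2.2) and (3.1), the second has absolute value at most

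$$\frac{m-1}2\sum_j|\mathbf a^j|^2\le\frac{m-1}2\,\kappa E(\mathbf x).$$

This proves (3.2) with constant $m\kappa$. □

Now fix $T\in\mathcal S(\kappa)$ and an orbit $x_k=T^kx_0$. Put

$$a_k:=x_k-x_{k+1},\qquad r_k:=\|a_k\|,\qquad w(k,l):=\langle a_k+a_l,x_k-x_l\rangle .$$

For each $h\ge1$, the distance $\|x_k-x_{k+h}\|$ is nonincreasing in $k$. In particular, so is $r_k$. Telescoping gives

$$\sum_{k\ge s}E(x_k,x_{k+h})\le\|x_s-x_{s+h}\|^2\le h^2r_s^2 .\tag{3.3}$$

If $A$ were a gradient $\nabla f$, then $w(k,l)$ would be the trapezoidal approximation of $2(f(x_k)-f(x_l))$. The next lemma shows that, on average, $w$ accumulates in the same way even when there is no such $f$.

**Lemma 3.1.** *Let $s\ge0$ and $N\ge1$ be integers, and let $h\in\{1,2,4,\dots\}$. Then*

$$\sum_{k=s}^{s+N-1}w(k,k+h)\ \ge\ 2hN\,r_{s+N+h-1}^2-3\kappa h^2r_s^2 .$$

*Proof.* By (3.1),

$$w(k,k+1)=r_k^2+\tfrac12\big(r_k^2+r_{k+1}^2-\|a_k-a_{k+1}\|^2\big)\ge2r_{k+1}^2-\tfrac\kappa2E(x_k,x_{k+1}).$$

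Summing and using (3.3) proves the case $h=1$.

Suppose that the claim holds for $h$ and all $s$. Applying (3.2) to $(x_k,x_{k+h},x_{k+2h})$ gives

$$\begin{aligned}w(k,k+2h)\ge{}&w(k,k+h)+w(k+h,k+2h)\\&-\kappa\big(E(x_k,x_{k+h})+E(x_{k+h},x_{k+2h})+E(x_k,x_{k+2h})\big).\end{aligned}$$

Sum over $s\le k<s+N$. By the hypothesis at $s$ and at $s+h$, the first two terms contribute at least $4hNr_{s+N+2h-1}^2-6\kappa h^2r_s^2$. By (3.3), the subtracted terms total at most $\kappa(h^2+h^2+4h^2)r_s^2$. Since $12h^2=3(2h)^2$, the claim holds for $2h$. □

We use the lemma on geometrically growing windows. Put

$$M:=\lceil48\kappa\rceil+1\le50\kappa,\qquad t_j:=2^jM,\qquad b_j:=2^jr_{t_j}\qquad(j\ge0).$$

Let $W_j$ be the sum in Lemma 3.1 for $h=2^j$, $s=t_j$ and $N=(M-1)h$. Since $s+N+h=t_{j+1}$, we obtain

$$W_j\ge\tfrac12(M-1)\,b_{j+1}^2-3\kappa b_j^2 .\tag{3.4}$$

Two upper bounds for $W_j$ give the next two theorems.

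**Theorem 3.1.** *Let $T\in\mathcal S(\kappa)$ have a fixed point, and let $D:=\operatorname{dist}(x_0,\operatorname{Fix}T)$. Then*

$$\sum_{n\ge1}(2n-1)\|x_n-x_{n-1}\|^2\le(40\kappa D)^2 .\tag{3.5}$$

*Consequently, $\|x_n-x_{n-1}\|\le40\kappa D/n$ for all $n\ge1$, and $\|x_n-x_{n-1}\|=o(1/n)$.*

*Proof.* Let $p$ be the fixed point nearest to $x_0$, and put $e_k:=E(x_k,p)$. Then $\sum e_k\le D^2$, and $r_k^2\le\kappa e_k$ by (3.1). By (2.3),

$$0\le\langle a_k,x_k-p\rangle=\tfrac12(e_k+r_k^2)\le\kappa e_k .$$

Applying (3.2) to $(x_k,x_{k+h},p)$ therefore gives

$$\begin{aligned}w(k,k+h)&\le\langle a_k,x_k-p\rangle-\langle a_{k+h},x_{k+h}-p\rangle+\kappa\big(E(x_k,x_{k+h})+e_k+e_{k+h}\big)\\&\le\kappa\big(E(x_k,x_{k+h})+2e_k+e_{k+h}\big).\end{aligned}$$

Put $\varepsilon_j:=\sum_{t_j\le k<t_{j+1}}e_k$. By (3.3), $W_j\le\kappa b_j^2+3\kappa\varepsilon_j$. Since $M-1\ge48\kappa$, (3.4) yields

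$$b_{j+1}^2\le\tfrac16b_j^2+\tfrac18\varepsilon_j .$$

Also $Mr_M^2\le\sum r_k^2\le\kappa D^2$, so $b_0^2\le D^2/48$. Summing the recursion over finite ranges of $j$ gives

$$\sum_jb_j^2\le\tfrac65\big(\tfrac1{48}+\tfrac18\big)D^2=\tfrac7{40}D^2 .$$

As $\sum_{t_j\le k<t_{j+1}}(2k+1)=3\cdot4^jM^2$, we conclude that

$$\sum_{k\ge0}(2k+1)r_k^2\le2M\kappa D^2+3M^2\sum_jb_j^2\le1600\,\kappa^2D^2 .$$

This is (3.5). Since $r_k$ is nonincreasing, $(n^2-l^2)r_{n-1}^2\le\sum_{l\le k<n}(2k+1)r_k^2$ for $l<n$. The choices $l=0$ and $l=\lfloor n/2\rfloor$ give the remaining claims. □

The second estimate needs no fixed point. It compares the last step with the chord of the orbit.

**Theorem 3.2.** *Let $T\in\mathcal S(\kappa)$, $\beta:=500\kappa$ and $R_n:=\max_{k\le n}\|x_k-x_0\|$. Then, for all $n\ge1$,*

$$n\|x_n-x_{n-1}\|\le\beta R_n\qquad\text{and}\qquad R_n\le11\beta\|x_n-x_0\|.$$

*Proof.* For $k\ge s$ we have $w(k,k+h)\le2r_s\|x_0-x_h\|$. Hence $W_j\le2(M-1)b_jR_{2^j}$, and (3.4) gives

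$$b_{j+1}^2\le4b_jR_{2^j}+\tfrac18b_j^2 .$$

Since $b_0\le r_0=R_1$, induction yields $b_j\le5R_{2^j}$. If $t_j<n\le t_{j+1}$, then $nr_{n-1}\le2Mb_j\le\beta R_n$. If $n\le M$, then $nr_{n-1}\le MR_1\le\beta R_n$. This proves the first inequality.

Put $\rho:=\|x_n-x_0\|$ and $J:=\lceil2\beta\rceil$. We have $\|x_{k+n}-x_k\|\le\rho$ for all $k$, and so $R_{Jn}\le R_n+J\rho$. For $k\le n$, the first inequality at time $Jn$ gives

$$\|x_k-x_0\|\le2J\rho+\|x_{Jn+k}-x_{Jn}\|\le2J\rho+nr_{Jn-1}\le2J\rho+\frac\beta J(R_n+J\rho).$$

Since $\beta/J\le\frac12$, it follows that $R_n\le(4J+2\beta)\rho\le11\beta\rho$. □

The following lemma is a discrete version of [12, Theorem 3.5]. We include its proof, which uses the width argument of [18].

**Lemma 3.2.** *Let $\eta:=1/(2d+2)$, and suppose that $y_0,\dots,y_J\in\mathbb R^d$ satisfy*

$$\|y_j-y_l\|\le\|y_i-y_l\|+\eta\|y_i-y_j\|\qquad(i<j<l).\tag{3.6}$$

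*Then $\sum_i\|y_{i+1}-y_i\|\le c'_d\operatorname{diam}\{y_0,\dots,y_J\}$, where $c'_d$ depends only on $d$.*

*Proof.* Fix $i<J$ with $\ell_i:=\|y_{i+1}-y_i\|>0$. For $l>i+1$, the triangle inequality and (3.6) give $\ell_i\le2\|y_i-y_l\|+\eta\ell_i$. Thus $\|y_i-y_l\|\ge\ell_i/3$ for all $l>i$.

Let $v_l$ be the unit vector in the direction of $y_i-y_l$. Squaring (3.6) shows that $\langle v_j,v_l\rangle\ge-\eta$. Let $v$ be the point of least norm in the convex hull of the $v_l$. It is a convex combination of at most $d+1$ of them, so

$$\|v\|^2\ge\frac1{d+1}-\eta=\eta .$$

By minimality, $\langle v/\|v\|,v_l\rangle\ge\|v\|\ge\sqrt\eta$ for all $l>i$.

Fix a finite $\frac12\sqrt\eta$-net $\mathcal N$ of the unit sphere, independent of $i$. Some $u\in\mathcal N$ satisfies $\langle u,v_l\rangle\ge\frac12\sqrt\eta$ for all $l>i$. Therefore the nonincreasing sequence

$$H_i:=\sum_{u\in\mathcal N}\max_{l\ge i}\langle u,y_l\rangle$$

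satisfies $H_i-H_{i+1}\ge\sqrt\eta\,\ell_i/6$. The claim follows because $H_0-H_J$ is at most $|\mathcal N|$ times the diameter. □

**Theorem 3.3.** *Let $\dim X=d<\infty$ and $T\in\mathcal S(\kappa)$. There is a constant $c_d$, depending only on $d$, such that every orbit satisfies*

$$\sum_{k=1}^n\|x_k-x_{k-1}\|\le c_d\,\kappa^5\,\|x_n-x_0\|\qquad(n\ge1).$$

*In particular, an orbit has finite length if and only if $T$ has a fixed point. In that case its length is at most $2c_d\kappa^5\operatorname{dist}(x_0,\operatorname{Fix}T)$.*

*Proof.* Put $\gamma:=11\beta^2$. Theorem 3.2, applied to the orbit starting at $x_s$, gives

$$(t-s)\,r_{t-1}\le\gamma\|x_t-x_s\|\qquad(s<t).\tag{3.7}$$

Let $\theta:=\eta/\gamma$, with $\eta$ as in Lemma 3.2. We sample the orbit each time its speed has dropped by the factor $\theta$. That is, $k_0:=0$, and $k_{j+1}$ is the least $k>k_j$ with $r_k\le\theta r_{k_j}$, if there is one. Let $k_0<\dots<k_J$ be those of these indices that do not exceed $n$, and put $y_j:=x_{k_j}$.

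Let $i<j<l$. Nonexpansiveness gives $\|x_{k+1}-y_l\|\le\|x_k-y_l\|+r_{k_l}$ for every $k$. Moreover, $r_{k_l}\le\theta r_{k_j}\le\theta r_{k_j-1}$. Hence, by (3.7),

$$\|y_j-y_l\|\le\|y_i-y_l\|+\theta(k_j-k_i)r_{k_j-1}\le\|y_i-y_l\|+\eta\|y_i-y_j\|.$$

Lemma 3.2 now gives $\sum_j\|y_{j+1}-y_j\|\le2c'_dR_n$.

Let $[s,t]$, with $s<t$, be one of the intervals $[k_j,k_{j+1}]$ or $[k_J,n]$. Then $r_{t-1}\ge\theta r_s$, and so (3.7) gives

$$\sum_{k=s}^{t-1}r_k\le(t-s)r_s\le\frac\gamma\theta\|x_t-x_s\|.$$

Adding these inequalities, we obtain $\sum_{k<n}r_k\le2(c'_d+1)\gamma^2R_n/\eta$. The asserted estimate follows from $R_n\le11\beta\|x_n-x_0\|$.

Finally, $\|x_n-x_0\|\le2\|x_0-p\|$ for every $p\in\operatorname{Fix}T$. Conversely, an orbit of finite length converges, and its limit is a fixed point. □

Under a Hölder error bound of order $\tau$, the rate for general averaged maps in [9] has exponent $\tau/(2(1-\tau))$. In the class $\mathcal S(\kappa)$ this exponent doubles.

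**Corollary 3.1.** *Let $T\in\mathcal S(\kappa)$ have a fixed point. Suppose that $\operatorname{dist}(x_n,\operatorname{Fix}T)\le c\|x_n-Tx_n\|^\tau$ for all $n$, where $c>0$ and $0<\tau<1$. Then $x_n$ converges in norm to a fixed point at the rate $O(n^{-\tau/(1-\tau)})$.*

*Proof.* The sequence $d_n:=\operatorname{dist}(x_n,\operatorname{Fix}T)$ is nonincreasing. Theorem 3.1, applied from $x_n$, gives $d_{2n}\le c(40\kappa d_n/n)^\tau$. Thus $q_n:=n^{\tau/(1-\tau)}d_n$ satisfies $q_{2n}\le c'q_n^\tau$ for a constant $c'$. It is therefore bounded along the powers of two, and hence bounded. It remains to note that $\|x_l-x_n\|\le2d_n$ for $l\ge n$. □

The next example shows that (3.2) cannot be omitted from Theorem 3.3, even in the plane.

*Example 3.1.* Identify $\mathbb R^2$ with $\mathbb C$ and write $r=|z|$. For $\rho>0$, let $B_\rho z:=0$ if $r\le\rho$, and otherwise let

$$B_\rho z:=(\psi(r)+i\varphi(r))\frac zr,\qquad\varphi(r):=r-\rho,\qquad\psi(r):=\rho\sqrt{\log(r/\rho)}\le\sqrt{\rho r}.$$

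For $r>\rho$, the symmetric part of the Jacobian in the polar frame has positive diagonal entries $\psi'$ and $\psi/r$, and off-diagonal entry $\rho/(2r)$. Its determinant is $\rho^2/(4r^2)>0$. As $B_\rho$ is continuous, it is monotone.

Put $\rho_0:=\frac14$, $\rho_j:=\rho_{j-1}^3$ and $B:=\sum_{j\ge1}\rho_jB_{\rho_j}$. Then $B$ is continuous and monotone, vanishes only at $0$, and satisfies $|Bz|\le|z|/16$. So $T:=(I+B)^{-1}$ satisfies (3.1) with $\kappa=1$. For the orbit of $x_0=1$, the moduli $|x_n|$ decrease to $0$, and $|x_n|\le\frac{17}{16}|x_{n+1}|$.

Write $Bz=(u+iv)z/r$ with $u,v\ge0$. On the annulus $\rho_{j-1}/2\le r\le\rho_{j-1}$, only the terms of index at least $j$ are non-zero. For each of them, $r/2\le\varphi\le r$ and $\psi\le3r^2$. Hence $u\le6rv$ and $v\le2\rho_jr\le r^2$. If $x_{n+1}$ lies in this annulus, then $x_n=x_{n+1}+Bx_{n+1}$ gives

$$|x_n|-|x_{n+1}|\le u+\frac{v^2}{2r}\le7\rho_{j-1}|x_n-x_{n+1}|.$$

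The steps that end in the annulus reduce the modulus by at least $\rho_{j-1}/3$ in total, so their total length is at least $1/21$. The annuli are disjoint, and therefore the orbit has infinite length.

## 4. Cyclic Projections without a Constraint Qualification

We now apply these results to $(CF)$. Let $T:=P_{C_m}\cdots P_{C_1}$, so that $x_n=T^nx_0$ is the point reached after $n$ complete sweeps. The map $T$ has a fixed point if the sets intersect or if one of them is bounded [5].

**Theorem 4.1.** *Suppose that $T$ has a fixed point, and let $D:=\operatorname{dist}(x_0,\operatorname{Fix}T)$.*

1. *We have $\|x_n-x_{n-1}\|\le40mD/n$ for all $n\ge1$, and $\|x_n-x_{n-1}\|=o(1/n)$.*
2. *If $\bigcap_iC_i\neq\emptyset$, then $\max_i\operatorname{dist}(x_n,C_i)\le9mD/\sqrt n$ for all $n\ge1$, and this maximum is $o(n^{-1/2})$.*
3. *If $\dim X=d<\infty$, then $\sum_{n\ge1}\|x_n-x_{n-1}\|\le2c_dm^5D$.*

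*Proof.* By Propositions 3.1 and 3.2, $T\in\mathcal S(m)$. So (1) and (3) follow from Theorems 3.1 and 3.3.

For (2) we argue as in [19, Lemma 3.1]. In this case $\operatorname{Fix}T=\bigcap_iC_i$. Let $p$ be its point nearest to $x_0$, and put $z_0:=x_n$ and $z_j:=P_{C_j}z_{j-1}$. Firm nonexpansiveness and (2.3) give

$$\sum_j\|z_j-z_{j-1}\|^2\le E(x_n,p)\le2D\|x_{n+1}-x_n\|.$$

Since $z_i\in C_i$, we obtain $\operatorname{dist}(x_n,C_i)^2\le2mD\|x_{n+1}-x_n\|$. Now apply (1). □

The bound in (1) has the right order in both $m$ and $n$.

*Example 4.1.* Let $m\ge2$, $\omega:=e^{2\pi i/m}$ and $0<s<1$. In $\mathbb C^2=\mathbb R^4$, let $C_j$ be the complex line spanned by $v_j:=(\sqrt{1-s},\sqrt s\,\omega^j)$. Then $P_{C_j}v_{j-1}=\zeta v_j$, where $\zeta:=1-s(1-\bar\omega)$. For $x_0=v_0$ we have $D=1$ and $x_n=\zeta^{mn}v_0$. Choose $s=m/(20n)$. As $n\to\infty$,

$$n\|x_n-x_{n-1}\|\longrightarrow\frac{m^2|1-\omega|}{20}\exp\Big(-\frac{m^2(1-\cos(2\pi/m))}{20}\Big)\ \ge\ \frac m{5e}.$$

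In infinite dimensions, the exponents in (1) and (2) cannot be improved even for a fixed family of subspaces [19, Theorem 4.3]. The restriction on the dimension in (3) is needed, since Hundal's orbit [16] does not converge in norm. It is also essential to count complete sweeps: the zigzag path through the individual projections can have infinite length for two sets in the plane [6].

Part (1) also implies that

$$\Big\|x_n-\frac1n\sum_{k<n}x_k\Big\|\le\frac1n\sum_{k=1}^nk\|x_k-x_{k-1}\|\longrightarrow0 .$$

Thus the iterates are asymptotic in norm to their Cesàro means. For two intersecting sets this property appears in [7].

By Propositions 3.1 and 3.2, Theorems 3.1–3.3 apply equally to every map built by finitely many compositions and convex combinations from proximal maps and convex gradient steps with step size below $2/L$. This covers relaxed, block-iterative and string-averaged projections, as well as incremental proximal and gradient methods, provided that each sweep uses the same order and parameters.

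## 5. Necessary and Sufficient Conditions for Finite Length of the Multipliers

Consider $(VI_F)$, where $K\neq\emptyset$ and $F$ is $\alpha$-strongly monotone and $L$-Lipschitz. For every proper lower semicontinuous convex function $\phi$, there is exactly one $x$ with $-Fx\in\partial\phi(x)$. Indeed, these points are the fixed points of $\operatorname{prox}_{t\phi}\circ(I-tF)$, which is a contraction for small $t>0$. In particular, $(VI_F)$ has a unique solution $\bar x$. Its set of Lagrange multipliers is

$$\Lambda:=\{\lambda\in S^+:\ \lambda g(\bar x)=0,\ \ 0\in F\bar x+\partial(\lambda g)(\bar x)+N_C(\bar x)\}.$$

For $\mu\in S^+$, the choice $\phi=\mu g+\delta_C$ gives a unique point $x=x(\mu)\in C$ such that

$$\langle Fx,y-x\rangle+\langle\mu,g(y)-g(x)\rangle\ge0\qquad\forall y\in C.\tag{5.1}$$

Since $\mu g$ is continuous, (5.1) is equivalent to $0\in Fx+\partial(\mu g)(x)+N_C(x)$.

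The method of multipliers (see [20]), with a fixed penalty $c>0$ and a starting point $\lambda_0\in Y$, determines $(x_n,\lambda_n)$ from

$$x_n=x(\lambda_n),\qquad\lambda_n=P_{S^+}\big(\lambda_{n-1}+c\,g(x_n)\big).\tag{5.2}$$

**Proposition 5.1.** *For each $\lambda_{n-1}\in Y$, the system (5.2) has a unique solution. The map $T:\lambda_{n-1}\mapsto\lambda_n$ belongs to $\mathcal S(L/\alpha)$, and $\operatorname{Fix}T=\Lambda$.*

*Proof.* Write $\lambda=\lambda_{n-1}$ and $\psi(w):=\frac1{2c}\operatorname{dist}(\lambda+cw,-S)^2$. This convex function has gradient $P_{S^+}(\lambda+cw)\in S^+$. It is therefore nondecreasing in the order induced by $S$, and $\psi\circ g$ is continuous and convex. Let $x$ satisfy $-Fx\in\partial(\psi\circ g+\delta_C)(x)$. For $y\in C$ and $0<t\le1$, testing with $x+t(y-x)$ and using $S$-convexity gives

$$0\le t\langle Fx,y-x\rangle+\psi\big(g(x)+t(g(y)-g(x))\big)-\psi(g(x)).$$

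Divide by $t$ and let $t\downarrow0$. This yields (5.1) with $\mu=P_{S^+}(\lambda+cg(x))$, so (5.2) has a solution.

The system (5.2) can be written as $\lambda_{n-1}-\lambda_n\in B\lambda_n$, where

$$B\mu:=-c\,g(x(\mu))+N_{S^+}(\mu)\qquad(\mu\in S^+).$$

We show that $B$ is $(L/\alpha)$-sectorial. Let $\mu_1,\mu_2,\mu_3\in S^+$, $z_i:=x(\mu_i)$ and $u_i:=-g(z_i)$. By (5.1),

$$s_{ij}:=\langle Fz_i,z_j-z_i\rangle+\langle\mu_i,u_i-u_j\rangle\ge0 .$$

Adding and subtracting these quantities gives

$$\langle u_i-u_j,\mu_i-\mu_j\rangle=\langle Fz_i-Fz_j,z_i-z_j\rangle+s_{ij}+s_{ji},\tag{5.3}$$

$$[\boldsymbol\mu,\mathbf u]=[F\mathbf z,\mathbf z]+\sum\nolimits_\circ(s_{ij}-s_{ji}).$$

By Proposition 3.1(1), it follows that $|[\mathbf u,\boldsymbol\mu]|\le(L/\alpha)(\mathbf u|\boldsymbol\mu)$. As $N_{S^+}$ is a subdifferential, $B$ is $(L/\alpha)$-sectorial. Monotonicity of $B$ gives uniqueness in (5.2), and Proposition 3.1(2) gives $T\in\mathcal S(L/\alpha)$.

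Finally, $0\in B\lambda$ means that $\lambda\in S^+$, $x(\lambda)\in K$ and $\lambda g(x(\lambda))=0$. In that case (5.1), restricted to $y\in K$, shows that $x(\lambda)=\bar x$, and so $\lambda\in\Lambda$. Conversely, $\lambda\in\Lambda$ implies $x(\lambda)=\bar x$, and hence $0\in B\lambda$. □

The existence of one multiplier now gives rates for the last iterate, in any dimension.

**Theorem 5.1.** *Suppose that $\Lambda\neq\emptyset$, and let $D:=\operatorname{dist}(\lambda_0,\Lambda)$. Then, for $n\ge1$,*

$$c\operatorname{dist}(g(x_n),-S)\le\|\lambda_n-\lambda_{n-1}\|\le\frac{40LD}{\alpha n},\qquad\|x_n-\bar x\|^2\le\frac{40LD^2}{c\,\alpha^2n}.$$

*Moreover, $\|\lambda_n-\lambda_{n-1}\|$ and $\|x_n-\bar x\|^2$ are $o(1/n)$.*

*Proof.* The estimates for $\|\lambda_n-\lambda_{n-1}\|$ follow from Proposition 5.1 and Theorem 3.1. The first inequality holds because

$$c\,g(x_n)-(\lambda_n-\lambda_{n-1})\in N_{S^+}(\lambda_n)\subset-S.$$

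Let $\bar\lambda:=P_\Lambda\lambda_0$. Since $0\in B\bar\lambda$, (5.3) and the monotonicity of $N_{S^+}$ give

$$c\alpha\|x_n-\bar x\|^2\le\langle\lambda_{n-1}-\lambda_n,\lambda_n-\bar\lambda\rangle\le D\|\lambda_n-\lambda_{n-1}\|.$$

This proves the estimates for $x_n$. □

We turn to the partially finite case. The space $X$ may be infinite dimensional, $g$ may be nonlinear, and $S$ need not be polyhedral.

**Theorem 5.2.** *Let $Y$ be finite dimensional and $K\neq\emptyset$. The following statements are equivalent.*

1. *The pair $\{C,g^{-1}(-S)\}$ has the sharpened strong CHIP.*
2. *For every strongly monotone Lipschitz map $F$, every $c>0$ and every $\lambda_0\in Y$, the method (5.2) satisfies*
$$\sum_{n\ge1}\|\lambda_n-\lambda_{n-1}\|<\infty .$$
3. *For every $v\in X$, the multipliers generated by (5.2) with $Fx=x-v$ converge for some $c>0$ and some $\lambda_0$.*

*When they hold, the multipliers in (2) converge to a point of $\Lambda$, and $\sum_n\operatorname{dist}(g(x_n),-S)<\infty$.*

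*Proof.* [(1) ⟹ (2)]. Since $-F\bar x\in N_K(\bar x)$, (2.1) shows that $\Lambda\ne\emptyset$. Proposition 5.1 and Theorem 3.3, applied in $Y$, give finite length. The limit lies in $\operatorname{Fix}T=\Lambda$, and the constraint violations are summable by Theorem 5.1.

[(2) ⟹ (3)]. A sequence of finite length converges.

[(3) ⟹ (1)]. Let $z\in K$ and $u\in N_K(z)$. For $v:=z+u$, the solution of $(VI_F)$ is $\bar x=z$, and $-F\bar x=u$. The limit $\lambda$ of the multipliers is a fixed point of the continuous map $T$, so $\lambda\in\Lambda$. Hence $\lambda\in S^+$, $\lambda g(z)=0$ and $u\in N_C(z)+\partial(\lambda g)(z)$. This proves (2.1). □

If $F$ is a gradient, (5.2) is the proximal point method for the dual objective, and its finite length follows from self-contractedness [8]. Theorem 5.2 shows that the same constraint qualification suffices when there is no dual objective.
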